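\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Sp}{\mathscr{S}}
\newcommand{\Hr}{\mathscr{H}_{\infty}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}
\title{Existence and entropy rates of trees that satisfy Horton's law in every basin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study planted binary plane trees in which every basin of order $k$ has $cR^m$ branches of order $k-m$, up to an error smaller than $C\alpha^m$. Here $R>2$, $1\le\alpha<R$, and the four constants are the same for all basins. First, we show that such trees exist in every order if $c<c_*(R)$ and $C$ is large, and only in finitely many orders if $c>c_*(R)$. The threshold $c_*(R)$ is the reciprocal of Parry's constant for the greedy expansion of $1$ in base $R$. We also settle the case $c=c_*(R)$. In particular, the normalization $c=1$ is possible only for integer $R$. Next, we prove that these trees have an entropy rate whenever they exist in every order. Finally, we show that this rate falls short of Chunikhina's rate for Horton self-similar trees by an amount of exact order $C^{-\log R/\log(R/\alpha)}$.
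\end{abstract}

\section{Introduction}

River networks, blood vessels and botanical trees are usually described as self-similar, meaning that a part of the structure resembles the whole. The classical evidence is Horton's law \cite{horton,strahler}: the number of branches decreases geometrically with their Horton-Strahler order. The ratio $R$ of this decrease is the Horton exponent, and for large rivers it is close to $4.5$. We refer to \cite{survey} for the history and the applications of this law.

Chunikhina \cite{chunikhina} counted the trees of order $K$ that have approximately $R^{K-k}$ branches of each order $k$. Starting from Shreve's enumeration \cite{shreve}, she obtained the entropy rate
\begin{equation}\label{rate}
\Hr(R)=1-\frac{1-H(2/R)}{2-2/R},
\end{equation}
where $H$ is the binary entropy function. Her condition concerns the tree as a whole and places no restriction on an individual sub-basin. A second line of work derives Horton's law from a side-branching rule that is the same at all scales \cite{tokunaga,peckham,mcconnell,kz}. In its general form it gives the law for the \emph{expected} branch numbers, with a prefactor determined by the mean side-branching coefficients \cite{kz,kzf}. These means are real numbers, and every real $R\ge 2$ occurs, even with prefactor $1$ and no error term.

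In this work we ask what happens if the law must hold in every sub-basin of one tree, with the same exponent, prefactor and tolerance. Do such trees exist, and how many are there? To our knowledge, neither question has been considered before. The answer to the first is arithmetic, because a branch has an integer number of tributaries. For $R>2$ the possible prefactors form an interval, whose endpoint $c_*(R)$ is given by the greedy expansion of R\'enyi \cite{renyi} and Parry \cite{parry}. No regularity of side-branching is assumed in this result. Whether the endpoint is attained depends on the zeros of a power series studied in \cite{solomyak,flp}. For the second question, we prove that the entropy rate exists for every tolerance that admits trees of all orders. It is strictly smaller than (\ref{rate}), and we find the exact order of the difference.

Section \ref{sec:prelim} contains the definitions. The existence results are stated in Section \ref{sec:exist} and the results on entropy rates in Section \ref{sec:entropy}. The proofs are collected in the Appendix.

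\section{Preliminaries}\label{sec:prelim}

\subsection{Branches, basins and pruning}

By a \emph{tree} we mean a finite planted binary plane tree: the root has one child, and every other vertex has either no children or a left and a right child. A tree with $n$ leaves has $2n-1$ edges and $2n$ vertices, and there are at most $4^n$ such trees.

Leaves have \emph{order} $1$. A vertex with children of orders $i$ and $j$ has order $\max(i,j)$ if $i\ne j$, and order $i+1$ if $i=j$. A \emph{branch} is a maximal path of non-root vertices of equal order, taken with their parental edges. We write $N_j(T)$ for the number of branches of order $j$ in $T$, so that $N_1(T)$ is the number of leaves. The order of $T$ is the largest order of its branches. Exactly one branch, the \emph{trunk}, has this order.

The \emph{basin} of a branch $b$ is the tree formed by $b$ and all its descendants. It has the same order as $b$, and the basin of the trunk is the whole tree. Every branch other than the trunk is attached to a unique branch of higher order, and is called a \emph{tributary} of that branch. For $1\le j<\ord(b)$, let $t_j(b)$ be the number of tributaries of $b$ of order $\ord(b)-j$. Then $t_1(b)\ge2$, since $b$ begins where two such tributaries merge. Conversely, any finite collection of trees of orders below $k$, at least two of which have order $k-1$, can be attached to a trunk to form a tree of order $k$.

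The \emph{Horton pruning} $\mathcal R$ deletes the leaves with their parental edges and suppresses the resulting vertices of degree two \cite{burd,survey}. It lowers the order of every surviving branch by one and maps basins to basins. In particular, $N_j(\mathcal RT)=N_{j+1}(T)$.

\subsection{Hereditary Horton trees}

Throughout the paper,
\[
R>2,\qquad c>0,\qquad 1\le\alpha<R,\qquad C>0 .
\]
Let $\Sp_K=\Sp_K(R,c,\alpha,C)$ be the space of trees of order $K$ in which every basin $B$, of any order $k$, satisfies
\begin{equation}\label{law}
\left|N_{k-m}(B)-cR^m\right|<C\alpha^m,\qquad m=0,\dots,k-1 .
\end{equation}
We call them \emph{hereditary Horton trees}. The space $\mathscr T_{K,R}$ of \cite{chunikhina} is defined by imposing (\ref{law}) on the whole tree only, with $c=C=1$ and $\alpha>1$.

If $T\in\Sp_K$, then its basins of order $k$ belong to $\Sp_k$, and $\mathcal RT\in\Sp_{K-1}$ for $K\ge2$. Hence $\Sp_K$ is either nonempty for all $K$ or empty for all large $K$. In the first case we say that $(R,c,\alpha,C)$ is \emph{feasible}.

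The prefactor has a geometric meaning. When $k$ and $K-k$ are large, a tree in $\Sp_K$ has about $cR^{K-k}$ basins of order $k$, with about $cR^{k-1}$ leaves each. Together they contain a fraction $c+o(1)$ of all leaves. The other leaves drain into branches of order greater than $k$ without passing through a branch of order $k$.

\subsection{The greedy expansion in base $R$}

Put $r_0=1$ and, for $n\geq 1$,
\[
d_n=\lfloor Rr_{n-1}\rfloor,\qquad r_n=Rr_{n-1}-d_n\in[0,1).
\]
Then $1=\sum_n d_nR^{-n}$ is the greedy expansion of $1$. The series $d(z)=\sum_{n\ge1}d_nz^n$ and $r(z)=\sum_{n\ge0}r_nz^n$ satisfy $1-d(z)=(1-Rz)r(z)$. Define
\begin{equation}\label{cstar}
c_*(R)=\Big(\sum_{n\ge0}r_nR^{-n}\Big)^{-1},\qquad \sum_{m\ge0}g_mz^m=\frac1{1-d(z)} .
\end{equation}
The sum $1/c_*(R)$ is the normalizing constant of Parry's invariant density for the map $x\mapsto Rx \bmod 1$ \cite{parry}. We have $1-1/R<c_*(R)\le1$, and $c_*(R)=1$ exactly when $R$ is an integer.

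\section{Existence of hereditary Horton trees}\label{sec:exist}

\begin{thm}\label{thm:exist}
Let $R>2$ and $1\le\alpha<R$.
\begin{enumerate}
\item If $0<c<c_*(R)$, then $(R,c,\alpha,C)$ is feasible for all large $C$.
\item If $c>c_*(R)$, then $(R,c,\alpha,C)$ is not feasible for any $C$.
\item If $c=c_*(R)$, then $(R,c,\alpha,C)$ is feasible if and only if $|g_m-cR^m|<C\alpha^m$ for all $m\ge0$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{pf:exist}. Part 1) includes $\alpha=1$, so below the threshold the law can hold in all basins with a bounded error. The next two corollaries are proved in Section \ref{pf:cor}.

\begin{cor}\label{cor:integer}
Let $R>2$ and $1<\alpha<R$. There are trees of arbitrarily large order in which, for every $k$, all basins of order $k$ belong to $\mathscr T_{k,R}$ if and only if $R$ is an integer.
\end{cor}

\begin{cor}\label{cor:golden}
Let $\tau=(1+\sqrt5)/2$. If $R>2$ and $\tau\le\alpha<R$, then $(R,c,\alpha,C)$ is feasible for some $C$ if and only if $c\le c_*(R)$. For each $\alpha\in[1,\tau)$ there is an $R>2$ for which this equivalence fails.
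\end{cor}

The golden ratio enters through the bound of Solomyak \cite{solomyak} and of Flatto, Lagarias and Poonen \cite{flp} on the zeros of $r(z)$.

One might suspect that part 2) of Theorem \ref{thm:exist} is caused by a few exceptional basins. In fact a positive proportion of the basins must fail, and the failure is already visible in their numbers of leaves. Call a basin $B$ of order $j$ \emph{$\epsilon$-regular} if $|N_1(B)-cR^{j-1}|\le\epsilon cR^{j-1}$.

\begin{thm}\label{thm:robust}
Let $R>2$ and $c>c_*(R)$. There are $\epsilon>0$ and $L\ge1$, depending only on $R$ and $c$, with the following property. Let $T$ be a tree of order $K$, let $J\subset\{1,\dots,K\}$ consist of $L$ consecutive integers, and suppose that
\[
|N_j(T)-cR^{K-j}|\le\epsilon cR^{K-j}\qquad\text{for all } j\in J\cup\{1\}.
\]
Then for some $j\in J$, more than $\epsilon N_j(T)$ basins of order $j$ are not $\epsilon$-regular.
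\end{thm}

The proof is in Section \ref{pf:robust}. For non-integer $R$, the theorem applies with $c=1$ to every tree in $\mathscr T_{K,R}$, and to every $J$ that is far enough below $K$.

\subsubsection{Example}
For $R=1+\sqrt2$ the greedy expansion is $1=2/R+1/R^2$, so $c_*(R)=(2+\sqrt2)/4$. The numbers $g_m$ are the Pell numbers $1,2,5,12,29,\dots$, and $g_m-c_*(R)R^m\to0$. Thus the threshold is attained with bounded error. Table \ref{tab} lists further values. The last two columns use the exponents quoted in \cite{chunikhina} for the Amazon and the Mississippi. For example, in a hereditary Horton tree with $R=4.51$, asymptotically more than $11\%$ of the leaves lie outside the basins of any given intermediate order.

\begin{table}[h]
\centering
\caption{Greedy digits and the threshold, rounded to three decimals.}
\label{tab}
\begin{tabular}{c|ccccc}
\hline
$R$ & 2.5 & 3.5 & 4 & 4.51 & 4.69\\
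\hline
$d_1,\dots,d_4$ & 2,1,0,1 & 3,1,2,2 & 4,0,0,0 & 4,2,1,1 & 4,3,1,0\\
$c_*(R)$ & 0.770 & 0.819 & 1 & 0.882 & 0.862\\
\hline
\end{tabular}
\end{table}

\section{Entropy rates}\label{sec:entropy}

\subsection{Entropy rate for space $\Sp_K$}

The uniform distribution on $\Sp_K$ has entropy $\log_2|\Sp_K|$, and every tree in $\Sp_K$ has $2cR^{K-1}(1+o(1))$ vertices. As in \cite{chunikhina}, we measure entropy per vertex and put
\[
\Hr(R,c,\alpha,C)=\lim_{K\to\infty}\frac{\log_2|\Sp_K|}{2cR^{K-1}} .
\]
Condition (\ref{law}) links all scales of the tree, and we know of no product formula for $|\Sp_K|$. So the existence of the limit needs a proof.

\begin{thm}\label{thm:limit}
If $(R,c,\alpha,C)$ is feasible, then the limit $\Hr(R,c,\alpha,C)$ exists and is at least $(R-2)/(2R-2)$.
\end{thm}

The proof is in Section \ref{pf:limit}.

\subsection{Comparison with the entropy rate for space $\mathscr T_{K,R}$}

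\begin{thm}\label{thm:deficit}
Let $(R,c,\alpha,C_0)$ be feasible, and put $\theta=\log R/\log(R/\alpha)$. There are positive constants $A_1,A_2$, depending only on $R,c,\alpha,C_0$, such that for all $C\ge C_0$
\[
A_1C^{-\theta}\le \Hr(R)-\Hr(R,c,\alpha,C)\le A_2C^{-\theta},
\]
where $\Hr(R)$ is given by (\ref{rate}).
\end{thm}

The proof is in Section \ref{pf:deficit}. Informally, the tolerance starts to matter at the order $k$ for which $C\alpha^k$ is comparable with $R^k$. Each basin of this order loses a bounded, positive number of bits, and there are about $R^{-k}\asymp C^{-\theta}$ such basins per vertex. For bounded errors ($\alpha=1$) the loss is of order $1/C$.

Theorems \ref{thm:exist} and \ref{thm:deficit} describe a sharp transition. For every $c<c_*(R)$, however close to the threshold, the entropy rate tends to the full value $\Hr(R)$ as $C\to\infty$. For $c>c_*(R)$ there are no large trees at all.

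For integer $R\ge3$, the trees of Corollary \ref{cor:integer} have an entropy rate in the interval $[(R-2)/(2R-2),\Hr(R))$. They therefore form a part of $\mathscr T_{K,R}$ that is exponentially small in the number of vertices.

\section{Conclusion}

We examined trees that satisfy Horton's law in all their basins, with common constants. For every $R>2$ and $1\le\alpha<R$ we determined the possible prefactors. Whenever such trees exist in every order, we proved that they have an entropy rate, and we found the order of the entropy loss as a function of the tolerance. We have not found a formula for the rate at a fixed tolerance, and we do not know whether $C^{\theta}$ times the loss is asymptotically periodic in $\log C$. Laws in which the prefactor may vary from basin to basin are not covered by our results.

\section{Appendix}

\subsection{Auxiliary Lemmas}

Write $\gamma=\alpha/R$ and $\mu_M=\sum_{n=0}^Mr_nR^{-n}$, so that $0\le 1/c_*(R)-\mu_M\le R^{-M}$. To integers $t_1,t_2,\dots$ we associate the \emph{remainders}
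\[
x_n=R^n\Big(1-\sum_{j=1}^nt_jR^{-j}\Big),\qquad n\ge0 .
\]
Thus $x_0=1$ and $x_n=Rx_{n-1}-t_n$. For $t_j=t_j(b)$ we denote them by $x_n(b)$.

Greedy expansions do not in general minimize each remainder \cite{dajani}. For $R>2$, however, they minimize the following weighted sum.

\begin{lem}\label{lem:greedy}
If $x_0,\dots,x_M\ge0$, then $\sum_{n=0}^Mx_nR^{-n}\ge\mu_M$. If, moreover, $f\le M$ is the first index with $t_f\ne d_f$, then
\[
\sum_{n=0}^Mx_nR^{-n}\ge\mu_M+\frac{R-2}{R-1}R^{-f}.
\]
\end{lem}
\begin{proof}
If $t_j=d_j$ for all $j\le M$, then equality holds in the first claim. Otherwise $x_n=r_n$ for $n<f$, and $x_f-r_f$ is a nonzero integer. Since $x_f\ge0$ and $r_f<1$, we get $x_f\ge r_f+1$. It remains to use $x_n\ge0$ for $f<n\le M$ and $\sum_{n>f}r_nR^{-n}\le R^{-f}/(R-1)$.
\end{proof}

\begin{lem}\label{lem:nonneg}
For each $M$ there is $\epsilon_M>0$ with the following property. Let $b$ be a branch of order $k>M$. If the basins of $b$ and of all its tributaries of order at least $k-M$ are $\epsilon_M$-regular, then $x_0(b),\dots,x_M(b)\ge0$.
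\end{lem}
\begin{proof}
The basins of the tributaries are disjoint and lie in the basin of $b$. Counting leaves gives $\sum_{j\le M}t_j(b)R^{-j}\le(1+\epsilon_M)/(1-\epsilon_M)$. Sums of this form with nonnegative integer coefficients take only finitely many values in $[0,2]$. For small $\epsilon_M$ the sum is therefore at most $1$.
\end{proof}

The next lemma is the bound of \cite{solomyak,flp}. We include its short proof.

\begin{lem}\label{lem:zero}
The function $r(z)$ has no zero in the disc $|z|\le1/\tau$.
\end{lem}
\begin{proof}
If $R$ is an integer, then $r(z)=1$. Otherwise $0<r_1<1$. Write
\[
2r(z)=1+\frac1{1-z}+\sum_{n\ge1}(2r_n-1)z^n .
\]
For $0<x=|z|\le 1/\tau$ this gives
\[
2\operatorname{Re}r(z)>1+\frac1{1+x}-\frac x{1-x}=\frac{2(1-x-x^2)}{1-x^2}\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}\label{pf:exist}

We first construct trees below the threshold, and then prove parts 2) and 3) together.

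\begin{proof}[Proof of part 1)]
It suffices to treat $\alpha=1$.

\emph{Step 1: a family of trees.} Fix an integer $D\ge0$ and nonnegative integers $s_1,s_2,\dots$ with $s_1\ge2$, and put $s(z)=\sum_j s_jz^j$. Give the branches types $0,\dots,D$ as follows. The trunk has type $0$. A branch $b$ of type $i<D$ has $t_j(b)=d_j$ for all $j<\ord(b)$. One of its tributaries of order $\ord(b)-1$ has type $i+1$, and all other tributaries have type $0$. A branch $b$ of type $D$ has $t_j(b)=s_j$, and all its tributaries have type $0$. Since $d_1,s_1\ge2$, such trees exist in every order.

In a basin of type $i$ and order $k>m$, the number $u_{i,m}$ of branches of order $k-m$ does not depend on $k$. The series $U_i(z)=\sum_mu_{i,m}z^m$ satisfy
\begin{equation}\label{types}
U_i=1+(d(z)-z)U_0+zU_{i+1}\quad(i<D),\qquad U_D=1+s(z)U_0 .
\end{equation}
Let $P_D(z)=1+z+\dots+z^{D-1}$, with $P_0=0$. Let $x_n$ be the remainders of $(s_j)$, and let $X(z)=\sum_n x_nz^n$, so that $1-s=(1-Rz)X$. Solving (\ref{types}) gives
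\begin{equation}\label{U0}
U_0=\frac{P_{D+1}}{P_D(1-d)+z^D(1-s)}=\frac{P_{D+1}}{(1-Rz)F},\qquad F=P_D\,r+z^DX .
\end{equation}

\emph{Step 2: matching the prefactor.} We choose $D$ and the first $M$ digits in terms of a large integer $\nu$.
\begin{itemize}
\item[(A)] If $r_n>0$ for all $n$, take $D=0$, $M=\nu$ and $s_j=d_j$ for $j\le M$.
\item[(B)] Otherwise $d$ and $r$ are polynomials. Take $D=\nu$, $M=1$ and $s_1=2$.
\end{itemize}
In both cases $0<x_n\le R$ for $n\le M$. The coefficients of the polynomial
\[
Y=P_D\,r+z^D\sum_{n\le M}x_nz^n
\]
are nonnegative and bounded uniformly in $\nu$. As $\nu\to\infty$, we have $P_{D+1}\to P$ and $Y\to Pr$ locally uniformly in the unit disc, where $P=1$ in case (A) and $P=1/(1-z)$ in case (B). Hence
\[
\delta:=x_MR^{-M-D}\to0,\qquad
\Gamma:=\frac{P_{D+1}(1/R)}c-Y(1/R)\to\Gamma_\infty:=P(1/R)\Big(\frac1c-\frac1{c_*(R)}\Big)>0 .
\]
Let $M'$ be the least integer for which $\xi:=x_MR^{M'-M}$ satisfies $\delta\xi\ge(1+R^2)\Gamma_\infty$. Then $\delta\xi=\Oh(1)$, and $M'>M$ for large $\nu$. Since $x_M\ge\delta$, we have $R^{M'-M}=\Oh(\delta^{-2})$, so $\delta(M'-M)\to0$. Define $\rho<R$ by
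\begin{equation}\label{rho}
\delta(M'-M)+\frac{\delta\rho}{R-\rho}=\Gamma .
\end{equation}
Then $\rho\to R$ and $(R-\rho)/\delta\to R/\Gamma_\infty$. For large $\nu$ it follows that
\begin{equation}\label{reserve}
1+R^2\le(R-\rho)\xi=\Oh(1).
\end{equation}

Put $s_n=0$ for $M<n\le M'$, so that $x_n=x_MR^{n-M}$ in this range. We define the remaining digits by a rounding rule of the kind used in sigma-delta quantization \cite{dd}. Let $q_n=0$ for $n\le M'$. For $n>M'$ put
\[
x_n=\xi\rho^{n-M'}+q_n-Rq_{n-1},
\]
where $q_n\in[0,1)$ is chosen recursively so that $s_n=Rx_{n-1}-x_n$ is an integer. By (\ref{reserve}), $x_n\ge\xi-R>0$ and
\begin{equation}\label{sn}
s_n=(R-\rho)\xi\rho^{n-1-M'}-q_n+2Rq_{n-1}-R^2q_{n-2}\ge0 .
\end{equation}
The numbers $q_n$ contribute $(1-Rz)\sum_n q_nz^n$ to $X(z)$, and this vanishes at $z=1/R$. Therefore (\ref{rho}) gives
\begin{equation}\label{match}
F(1/R)=Y(1/R)+\Gamma=P_{D+1}(1/R)/c .
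\end{equation}

\emph{Step 3: excluding other poles.} Let $G=(1-\rho z)F$. For $M<n\le M'$ we have $x_n-\rho x_{n-1}=(R-\rho)x_{n-1}\le(R-\rho)\xi$, and for $n>M'$ this difference is bounded in terms of $R$. By (\ref{reserve}), the coefficients of $G$ are thus bounded uniformly in $\nu$. Also, $G-(1-\rho z)Y$ is divisible by $z^{D+M}$, and $D+M\to\infty$. Hence $G\to(1-Rz)Pr$ locally uniformly in the unit disc.

By Lemma \ref{lem:zero}, the only zero of this limit in $|z|\le1/2$ is a simple zero at $1/R$. By Rouch\'e's theorem, for large $\nu$ the function $G$ has exactly one zero $z_0$ in that disc, and $z_0\to1/R$. It is real, since $G$ has real coefficients. The coefficients of $F$ are nonnegative and asymptotic to a positive multiple of $\rho^n$, and $F(0)=1$. So $G>0$ on $[0,1/\rho]$, which forces $z_0>1/\rho$.

Now fix a large $\nu$ and a number $\sigma\in(1/\rho,z_0)$, and let $\Delta$ be the disc $|z|\le\sigma$. The function
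\[
V=(1-Rz)U_0=\frac{(1-\rho z)P_{D+1}}{G}
\]
is analytic in a neighborhood of $\Delta$. Its only zero in $\Delta$ is a simple zero at $1/\rho$, and $V(1/R)=c$ by (\ref{match}). Thus $U_0-c/(1-Rz)$ is analytic in a neighborhood of $\Delta$, and
\begin{equation}\label{summable}
\sum_m|u_{0,m}-cR^m|\,\sigma^m<\infty .
\end{equation}

\emph{Step 4: making the error bounded.} For a large integer $L$, let $\tilde U$ be the series with coefficients $u_{0,m}$ for $m<L$ and $\lfloor cR^m\rfloor$ for $m\ge L$. Put $\tilde V=(1-Rz)\tilde U$, which is analytic in a neighborhood of $\Delta$. By (\ref{summable}), $\tilde V\to V$ uniformly on $\Delta$ as $L\to\infty$. So $\tilde V$ has exactly one zero $1/\tilde\rho$ in $\Delta$, this zero is simple and real, and $\tilde\rho\to\rho$. Moreover, $|\tilde V|$ is bounded below on $|z|=\sigma$, uniformly for large $L$.

Define $\tilde s$ so that the first equality in (\ref{U0}) holds for $\tilde U$ and $\tilde s$:
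\[
z^D\tilde s(z)=P_D(1-d)+z^D-\frac{(1-Rz)P_{D+1}}{\tilde V}.
\]
The series $\tilde U$ has integer coefficients and constant term $1$, and it agrees with $U_0$ below degree $L$. Hence $\tilde s$ is a power series with integer coefficients, and $\tilde s_n=s_n$ for $n<L-D$. In both cases (A) and (B), $P_D(1-d)$ is a polynomial. The residue theorem on $|z|=\sigma$ therefore gives
\[
\tilde s_n=\tilde A\tilde\rho^{\,n}+\Oh(\sigma^{-n}),
\]
with an implied constant independent of $L$. As $L\to\infty$, the number $\tilde A$ tends to the corresponding constant for $s$, which is positive by (\ref{sn}). Since $\rho>1/\sigma$, there is $n_0\ge2$ such that $\tilde s_n>0$ for all $n\ge n_0$ and all large $L$. Fix such an $L>n_0+D$. Then all $\tilde s_n$ are nonnegative, and $\tilde s_1=s_1\ge2$.

Use $\tilde s$ in place of $s$ in Step 1. The new branch numbers satisfy $u_{0,m}=\lfloor cR^m\rfloor$ for $m\ge L$. In case (A) there are no other types. In case (B) the first equation in (\ref{types}) reads
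\[
u_{i+1,m}=u_{i,m+1}+u_{0,m}-\sum_{j\le m+1}d_ju_{0,m+1-j}.
\]
Only finitely many $d_j$ are nonzero, and $\sum_j d_jR^{-j}=1$. Induction on $i$ gives $u_{i,m}=cR^m+\Oh(1)$ for all $i\le D$. So (\ref{law}) holds in every basin with $\alpha=1$ and some $C$.
\end{proof}

\begin{proof}[Proof of parts 2) and 3)]
A tree in which $t_j(b)=d_j$ for all $b$ and all $j<\ord(b)$ has $N_{k-m}(B)=g_m$ in every basin $B$ of order $k$. This proves that the condition in part 3) is sufficient.

Now suppose that $(R,c,\alpha,C)$ is feasible. Fix $M$, and take $T\in\Sp_K$ with $K>2M$ so large that all basins of order at least $K-2M$ are $\epsilon_M$-regular. Call $\ell(b)=K-\ord(b)$ the \emph{depth} of $b$. By Lemma \ref{lem:nonneg}, $x_0(b),\dots,x_M(b)\ge0$ whenever $\ell(b)\le M$. For each $m\le M$,
\begin{equation}\label{telescope}
\sum_{b:\,\ell(b)\le m}R^{-\ell(b)}\Big(1-\sum_{j=1}^{m-\ell(b)}t_j(b)R^{-j}\Big)=1 .
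\end{equation}
Indeed, each branch $b$ of depth at most $m$, except the trunk, contributes $R^{-\ell(b)}$ once for itself and $-R^{-\ell(b)}$ once as a tributary.

Let $f(b)$ be the first index with $t_j(b)\ne d_j$, or $\infty$ if there is none. Put
\[
e(b)=\ell(b)+f(b),\qquad \Sigma=\sum_{b:\,e(b)\le M}R^{-e(b)} .
\]
Summing (\ref{telescope}) over $m=0,\dots,M$ and applying Lemma \ref{lem:greedy}, we obtain
\[
M+1=\sum_{b:\,\ell(b)\le M}R^{-\ell(b)}\sum_{n=0}^{M-\ell(b)}x_n(b)R^{-n}
\ge\sum_{\ell=0}^MN_{K-\ell}(T)R^{-\ell}\mu_{M-\ell}+\frac{R-2}{R-1}\,\Sigma .
\]
Since $|N_{K-\ell}(T)R^{-\ell}-c|<C\gamma^\ell$, it follows that
\begin{equation}\label{key}
M+1\ge\frac{c}{c_*(R)}(M+1)+\frac{R-2}{R-1}\,\Sigma-\Oh(1),
\end{equation}
with an implied constant independent of $M$ and $T$. Letting $M\to\infty$ gives $c\le c_*(R)$, which proves part 2).

If $c=c_*(R)$, then (\ref{key}) gives $\Sigma=\Oh(1)$. Suppose that $|g_m-cR^m|\ge C\alpha^m$ for some $m$. Then $m\ge1$, because $g_0=1=N_K(T)$. Let $B$ be the basin of a branch of depth $\ell\le M-m$. If all branches $b$ of $B$ had $e(b)>\ell+m$, then the numbers of branches of $B$ at depths $\ell,\dots,\ell+m$ would obey the recursion $g_i=\sum_{j\le i}d_jg_{i-j}$ with $g_0=1$. So $B$ would have $g_m$ branches of depth $\ell+m$, contrary to (\ref{law}).

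Thus each of the $N_{K-\ell}(T)$ disjoint basins of depth $\ell$ contains a branch with $\ell<e(b)\le\ell+m$. These branches contribute at least $N_{K-\ell}(T)R^{-\ell-m}\ge(c-C\gamma^\ell)R^{-m}$ to $\Sigma$. Adding the contributions of $\ell=0,m,2m,\dots$ shows that $\Sigma\to\infty$ as $M\to\infty$, a contradiction.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:integer} and \ref{cor:golden}}\label{pf:cor}

\begin{proof}
Corollary \ref{cor:integer} concerns the case $c=C=1$. If $R$ is not an integer, then $c_*(R)<1$, and part 2) of Theorem \ref{thm:exist} applies. If $R$ is an integer, then $c_*(R)=1$ and $g_m=R^m$, and part 3) applies.

For Corollary \ref{cor:golden}, note that
\begin{equation}\label{gerror}
\sum_m\big(g_m-c_*(R)R^m\big)z^m=\frac{1}{1-Rz}\Big(\frac1{r(z)}-\frac1{r(1/R)}\Big).
\end{equation}
By Lemma \ref{lem:zero}, this function is analytic in a neighborhood of the disc $|z|\le1/\tau$. So $g_m-c_*(R)R^m=\Oh(\tau^m)$, and Theorem \ref{thm:exist} gives the first claim.

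For the second claim, take an integer $n\ge3$, and let $R\in(n,n+1)$ solve $(R-n)(R-1/R)=n-1$. Put $a=R-n$. Then $Ra=n-1+a/R$, so $r_1,r_2,\dots$ is the periodic sequence $a,\,a/R,\,a,\,a/R,\dots$. As $n\to\infty$ we have $a\to1$, and
\[
r(z)=1+\frac{az+az^2/R}{1-z^2}\to\frac{1+z-z^2}{1-z^2}
\]
locally uniformly in the unit disc. The limit vanishes at $-1/\tau$. Given $\alpha\in[1,\tau)$, the function (\ref{gerror}) therefore has a pole in $|z|<1/\alpha$ for large $n$. Its coefficients are then not $\Oh(\alpha^m)$, and $c=c_*(R)$ is not feasible for any $C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}\label{pf:robust}

\begin{proof}
Choose $M$ with $c\mu_M>1$, and then $L>M$ with $(L-M)c\mu_M>L$. Let $\epsilon\le\epsilon_M$ be small, and suppose that $T$ and $J$ satisfy the hypothesis but not the conclusion. The implied constants below depend only on $R$, $c$ and $M$.

Let $j$ be one of the $L-M$ orders with $j,\,j-M\in J$. Call a branch of order $j$ \emph{good} if its basin and the basins of all its tributaries of order at least $j-M$ are $\epsilon$-regular. An irregular basin spoils at most one branch of order $j$. So the number of good branches of order $j$ is at least
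\[
N_j(T)-\epsilon\sum_{i=j-M}^jN_i(T)\ge(1-\Oh(\epsilon))\,cR^{K-j}.
\]

For a branch $b$ of order at least $k$, let $y_k(b)$ be the number of leaves whose path to the root meets $b$ before any other branch of order at least $k$. Then $\sum_by_k(b)=N_1(T)$ for every $k\le K$. Let $b$ be good and of order $j$, and let $0\le n\le M$. We have $x_n(b)\ge0$ by Lemma \ref{lem:nonneg}. Subtracting the leaves in the basins of the tributaries of order at least $j-n$ gives
\[
y_{j-n}(b)\ge cR^{j-1}\Big(1-\epsilon-(1+\epsilon)\sum_{i=1}^nt_i(b)R^{-i}\Big)\ge cR^{j-1}\big(x_n(b)R^{-n}-2\epsilon\big).
\]
By Lemma \ref{lem:greedy}, the sum of these quantities over $n$ is at least $cR^{j-1}(\mu_M-\Oh(\epsilon))$. Summing over all good branches, we get
\[
L(1+\epsilon)cR^{K-1}\ge LN_1(T)=\sum_{k\in J}\sum_by_k(b)\ge(1-\Oh(\epsilon))(L-M)c^2\mu_MR^{K-1}.
\]
For small $\epsilon$ this contradicts the choice of $L$.
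\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}\label{pf:limit}

\begin{proof}
Put $h_K=\log_2|\Sp_K|/(cR^{K-1})$. This sequence is nonnegative and bounded. Let $\bar h$ be its upper limit. We show that every $h_k$ with large $k$ is nearly $\bar h$, in the spirit of the proof of the renewal theorem in \cite{efp}.

Fix $k$, and let $T\in\Sp_K$ with $K>k$. By a \emph{piece} we mean the basin of a branch of order at most $k$ that is a tributary of a branch of order greater than $k$. Every branch of order at most $k$ lies in exactly one piece. Let $n_j$ be the number of pieces of order $j$, and let $n=\sum_jn_j$. Note that $n_k=N_k(T)$.

Replace each piece by a single edge labeled with its order. The tree $T$ is determined by the resulting labeled tree and the list of pieces. For given $n_1,\dots,n_k$, the number of labeled trees is at most
\[
4^n\frac{n!}{n_1!\cdots n_k!}\le 2^{\sum_j(j+2)n_j},
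\]
by the multinomial theorem and $\sum_j2^{-j}\le1$. There are $2^{\Oh(kK)}$ possible vectors $(n_j)$. Put $a_j=n_jR^{j-K}$ and $\hat h_j=h_j+(j+2)/(cR^{j-1})$. Then, as $K\to\infty$,
\[
h_K\le\max_{T\in\Sp_K}\sum_{j=1}^ka_j\hat h_j+o(1).
\]

The $a_j$ are bounded, since $n_j\le N_j(T)$. Pass to a sequence of orders $K$ along which $h_K\to\bar h$ and the maximizing vectors converge, and denote their limit again by $(a_j)$. It satisfies
\begin{equation}\label{limitvector}
\bar h\le\sum_{j=1}^ka_j\hat h_j,\qquad a_k=c .
\end{equation}
Counting the branches of order $i\le k$ piece by piece, and using (\ref{law}) for $T$ and for the pieces, gives
\begin{equation}\label{balance}
\Big|1-\sum_{j=i}^ka_j\Big|\le\frac Cc\sum_{j=i}^ka_j\gamma^{j-i}.
\end{equation}
A piece of order $j$ has at least $\omega_jcR^{j-1}$ leaves, where $\omega_j=\max(1,\,cR^{j-1}-C\alpha^{j-1})/(cR^{j-1})$. Counting leaves gives
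\begin{equation}\label{leaves}
\sum_{j=1}^ka_j\omega_j\le1 .
\end{equation}

Now let $k\to\infty$. Since $\omega_j\to1$ and $\inf_j\omega_j>0$, the sum $\sum_ja_j$ is bounded uniformly in $k$. So is the sum over $i\le k$ of the right sides of (\ref{balance}). Hence one of these right sides, with $i>k/2$, is $\Oh(1/k)$. For this $i$ we have $\sum_{j\ge i}a_j=1+o(1)$, and then (\ref{leaves}) gives $\sum_{j<i}a_j=o(1)$. Substituting in (\ref{limitvector}), we find
\[
\bar h\le ch_k+(1-c)\bar h+o(1).
\]
Thus $\liminf_kh_k\ge\bar h$, and the entropy rate exists.

For the lower bound, take any $T\in\Sp_K$. The number of its vertices whose two children have different orders is
\[
\sum_{i<K}\big(N_i(T)-2N_{i+1}(T)\big)=(1+o(1))\frac{R-2}{R-1}\,cR^{K-1}.
\]
Exchanging the left and right subtrees at any set of these vertices gives a tree in $\Sp_K$. Different sets give different trees, as one sees by working upward from the root. So the rate is at least $(R-2)/(2R-2)$.
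\end{proof}

\subsection{Proof of Theorem \ref{thm:deficit}}\label{pf:deficit}

We first turn the counting problem into a probability estimate, using the inverse of pruning that underlies Shreve's formula \cite{shreve,burd}. A tree $T'$ with $\mathcal RT'=T$ is obtained by attaching two new leaves to every leaf of $T$, and then attaching a finite sequence of new leaves along every edge of $T$, each on the left or on the right. Every such $T'$ arises exactly once.

Put $p=2/R$. In a \emph{random step}, the number $W_e$ of leaves attached along the edge $e$ equals $j\ge0$ with probability $p(1-p)^j$, each side is chosen with probability $1/2$, and all choices are independent. The mean of $W_e$ is $\lambda=R/2-1$. Let $Q_K$ be the distribution of the tree obtained from a single edge by $K-1$ random steps. This is a form of the critical Tokunaga model \cite{survey,kzf}, whose relation to (\ref{rate}) is noted in \cite{kzf}.

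\begin{lem}\label{lem:reference}
Uniformly over $T\in\Sp_K$,
\[
-\log_2Q_K(T)=2cR^{K-1}\big(\Hr(R)+o(1)\big).
\]
Consequently, for feasible parameters,
\begin{equation}\label{deficit}
\Hr(R)-\Hr(R,c,\alpha,C)=\lim_{K\to\infty}\frac{-\log_2Q_K(\Sp_K)}{2cR^{K-1}} .
\end{equation}
\end{lem}
\begin{proof}
With $N_i=N_i(T)$, we have
\[
Q_K(T)=\prod_{i=1}^{K-1}p^{2N_{i+1}-1}\Big(\frac{1-p}2\Big)^{N_i-2N_{i+1}} .
\]
By (\ref{law}), minus the logarithm of the $i$th factor is $cR^{K-i}(H(p)+1-p)+\Oh(\alpha^{K-i})$. The sum over $i$ is $2cR^{K-1}(H(p)+1-p)/(2-p)+o(R^K)$, and $(H(p)+1-p)/(2-p)=\Hr(R)$. Summing $Q_K(T)$ over $\Sp_K$ and using Theorem \ref{thm:limit} gives (\ref{deficit}).
\end{proof}

\begin{lem}\label{lem:steer}
Let $W_1,W_2,\dots$ be independent copies of $W_e$. There are $A,\eta>0$, depending only on $R$, such that the following holds for all integers $n\ge1$ and $w\ge2$. With probability at least $\eta^{\lceil n/w\rceil}$, every interval $I\subset\{1,\dots,n\}$ satisfies
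\[
\Big|\sum_{j\in I}(W_j-\lambda)\Big|\le A\,(\log w)\sqrt{\min(|I|,w)} .
\]
\end{lem}
\begin{proof}
Write $\Xi(I)=\sum_{j\in I}(W_j-\lambda)$. We may assume that $w$ divides $n$, and we split $\{1,\dots,n\}$ into blocks of length $w$. For a block $I$, both $\Xi(I)\ge0$ and $\Xi(I)\le0$ have positive probability. By the central limit theorem, both probabilities are at least $2\eta$, for some $\eta>0$ independent of $w$.

Call a block \emph{tame} if $|\Xi(I)|\le\frac A4(\log w)\sqrt{|I|}$ for all its subintervals $I$. The geometric distribution has exponential moments, so for a small $\beta>0$ the expectations $\mathbb E\exp(\beta|\Xi(I)|/\sqrt{|I|})$ are bounded uniformly in $I$. A block therefore fails to be tame with probability $\Oh(w^{2-\beta A/4})$. For large $A$ this is at most $\eta$ for all $w\ge2$.

Reveal the blocks in order. Require each one to be tame, and require its sum to be nonpositive if the total so far is positive, and nonnegative otherwise. Each requirement has conditional probability at least $\eta$. If all are met, then the total at the end of every block has absolute value at most $\frac A4(\log w)\sqrt w$. An interval of length at most $w$ meets at most two blocks. A longer interval consists of a run of whole blocks and at most two partial blocks. In both cases the claimed bound follows.
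\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deficit}]
All implied constants depend only on $R,c,\alpha,C_0$.

\emph{Lower bound on the loss.} Let $Z_k$ be the number of leaves after $k$ random steps from a single edge. Given $Z_k$, the variable $Z_{k+1}-2Z_k$ is a sum of $2Z_k-1$ independent copies of $W_e$. So $\mathbb E[Z_{k+1}\mid Z_k]=RZ_k-\lambda$, and $R^{-k}\big(Z_k-\lambda/(R-1)\big)$ is a martingale. The variances of its increments are positive and $\Oh(R^{-k})$. Hence $R^{-k}Z_k$ converges in $L^2$ to a nonconstant limit. It follows that there are $\epsilon>0$, $\zeta\in(0,1)$ and $k_*\ge1$ with
\[
\mathbb P\big(|R^{-k}Z_k-c|\le\epsilon\big)\le\zeta\qquad\text{for all }k\ge k_* .
\]

Let $k\ge k_*$ be minimal with $C\gamma^k\le\epsilon$. Then $R^k=\Oh(C^\theta)$ for $C\ge C_0$. Let $T$ have distribution $Q_K$, and condition on $\mathcal R^kT$. The leaf edges of $\mathcal R^kT$ grow independently into the basins of order $k+1$ of $T$, and the number of leaves of each is distributed as $Z_k$. Each of these basins thus satisfies (\ref{law}) with probability at most $\zeta$. If $T\in\Sp_K$, then there are at least $(c-o(1))R^{K-k-1}$ of them. By (\ref{deficit}), the loss is at least $\frac12R^{-k}\log_2(1/\zeta)\ge A_1C^{-\theta}$.

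\emph{Upper bound on the loss.} Fix $k\ge1$ and a tree $S_0\in\Sp_{K-k}(R,c,\alpha,C_0)$. Let $S_1,\dots,S_k$ be obtained from $S_0$ by successive random steps. In the step from $S_i$ to $S_{i+1}$, list the edges of $S_i$ in depth-first order. Let $E_i$ be the event of Lemma \ref{lem:steer} for this list, with $w=w_i=\lceil R^{3(i+1)/2}\rceil$.

The edges of a basin of $S_i$ form an interval in the list. Suppose that this basin has $n$ leaves, and that the corresponding basin of $S_{i+1}$ has $n'$ leaves. Then $n'=2n+\sum_eW_e$, where the sum is over $2n-1$ edges. So on $E_i$,
\begin{equation}\label{step}
|n'-Rn|\le A'(i+1)\sqrt{\min(n,R^{3i/2})},
\end{equation}
where $A'$ depends only on $R$.

Assume that $E_0,\dots,E_{k-1}$ all occur. We claim that for $1\le i\le k$, every basin of $S_i$, of order $m+1$ and with $n$ leaves, satisfies
\begin{equation}\label{claim}
|n-cR^m|=\Oh(\gamma^{-i}\alpha^m).
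\end{equation}

Suppose first that $m\ge i$. The basin then comes from a basin of $S_0$ with $n_0$ leaves, where $|n_0-cR^{m-i}|<C_0\alpha^{m-i}$. By (\ref{step}),
\begin{equation}\label{old}
|R^{-i}n-n_0|\le A'\sum_{l\ge0}(l+1)R^{3l/4-l-1}=\Oh(1).
\end{equation}
Since $\alpha\ge1$, we get $|n-cR^m|=\Oh(R^i\alpha^{m-i})$, which is (\ref{claim}).

Suppose next that $m<i$. The basin then comes from a leaf edge of $S_{i_0}$, where $i_0=i-m$. In the step from $S_l$ to $S_{l+1}$, inequality (\ref{step}) implies $\sqrt{n'}\le\sqrt{Rn}+A'(l+1)$. Iterating from $l=i_0$, we find that the basin has $\Oh((i_0+1)^2R^m)$ leaves. Since $(i_0+1)^2=\Oh(\gamma^{-i_0})$ and $\gamma^{-i_0}R^m=\gamma^{-i}\alpha^m$, we again get (\ref{claim}).

For a basin $B$ of $S_k$ of order $j$, the number $N_{j-m}(B)$ is the number of leaves of $\mathcal R^{j-m-1}B$. This is a basin of order $m+1$ in one of $S_1,\dots,S_k$, in $S_0$, or in an iterated pruning of $S_0$. By (\ref{claim}), there is therefore a constant $A_3\ge C_0$, independent of $k$ and $K$, such that
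\[
S_k\in\Sp_K(R,c,\alpha,C)\qquad\text{whenever } C\ge A_3\gamma^{-k}.
\]

It remains to bound the probability of this construction. By Lemma \ref{lem:reference}, $-\log_2Q_{K-k}(S_0)=\Oh(R^{K-k})$. By (\ref{old}), on $E_0\cap\dots\cap E_{i-1}$ the tree $S_i$ has $\Oh(R^{K-k+i})$ edges. Lemma \ref{lem:steer} now gives, for $C\ge A_3\gamma^{-k}$,
\[
-\log_2Q_K(\Sp_K)\le\Oh(R^{K-k})+\sum_{i=0}^{k-1}\Oh\Big(1+\frac{R^{K-k+i}}{w_i}\Big)=\Oh(R^{K-k}+k).
\]
By (\ref{deficit}), the loss is $\Oh(R^{-k})$. If $C\ge A_3/\gamma$, take the largest $k$ with $C\ge A_3\gamma^{-k}$, so that $R^{-k}=\Oh(C^{-\theta})$. If $C_0\le C<A_3/\gamma$, the bound holds after enlarging $A_2$, because the loss is at most $\Hr(R)$.
\end{proof}

\end{document}
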